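# Randomized Kaczmarz Beyond the Convergence Horizon for Doubly-Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both $A$ and $b$ in a consistent $m\times n$ system are observed with noise, the randomized Kaczmarz algorithm (RK) stalls at a convergence horizon. More equations need not shrink this horizon, and if the noise raises the rank of $A$, less noise need not shrink it either. We give a Kaczmarz method that overcomes both obstacles with one noisy copy of the system, $O(n)$ memory, and no knowledge of the rank or of the noise variances. The method injects white noise into its own iterates and reads the noise level of each column from the response. Suppose that the column leverages of $A$ are at most $\beta<1/2$ and that the noise entries are independent and $\sigma$-sub-Gaussian. Then the method finds a bounded solution $A^\dagger b$ with error $O_\beta(\sigma\sqrt n/s+\sigma^2\sqrt{mn}/s^2)$, where $s$ is the smallest nonzero singular value of $A$. No estimator has a better worst-case rate, even if it is told the variances. The value $1/2$ is a sharp threshold: above it, every estimator has a horizon that does not vanish as $m\to\infty$.

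## 1. Introduction

A measured coefficient matrix is rarely exact. Sensors differ in quality and entries are rounded or lost, so the noise level changes from entry to entry and is seldom known. Many measured matrices also have more columns than independent directions, and noise then raises their rank.

Following Bergou, Boucherouite, Dutta, Li and Ma [1], we suppose that there is a consistent system
$$Ax=b,\qquad 0\ne A\in\mathbb R^{m\times n},\tag{1.1}$$
and that we observe only the *doubly-noisy* system
$$\tilde Ax\approx\tilde b,\qquad \tilde A=A+E,\quad\tilde b=b+\epsilon.\tag{1.2}$$
The goal is to compute $x_{\rm LS}=A^\dagger b$.

RK [3] draws a row $\tilde a_i^\top$ with probability proportional to its squared norm and sets
$$x_{k+1}=x_k-\frac{\tilde a_i^\top x_k-\tilde b_i}{\|\tilde a_i\|^2}\,\tilde a_i.\tag{1.3}$$
It is shown in [1] that these iterates approach a ball around $x_{\rm LS}$, whose radius is called the *convergence horizon*. Averaging the iterates does not remove it. The matrix $\tilde A^\top\tilde A$ contains the term $E^\top E$, whose diagonal typically grows with $m$ as fast as $A^\top A$ does.

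In this paper we remove that bias by learning the diagonal from the rows themselves. Our structural assumption is that the *column leverages* $(A^\dagger A)_{jj}$ are below $1/2$. Equivalently, each column of $A$ is a combination of the others with a coefficient vector of norm less than one. The leverages sum to the rank, so ranks up to nearly $n/2$ are allowed.

### 1.1. Contributions and organization

Section 2 contains the deterministic estimates. Section 3 presents the method, its analysis and the lower bounds. Section 4 works through an example.

Our contributions are the following.

- For arbitrary noise, we obtain a horizon in terms of the *noiseless* $\sigma_{\min}(A)$. It involves only the part of the noise inside ${\rm range}(A)$ and the inner products between distinct noise columns (Theorem 3.1).
- For independent noise with arbitrary unknown variances, this horizon is minimax optimal, with no logarithmic factor and no dependence on the rank or on $\|A\|$ (Corollary 3.4 and Theorem 3.9(I)).
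- The leverage bound $1/2$ cannot be raised for any method (Theorem 3.9(II)).
- We also bound the noiseless residual with no assumption on the singular values (Theorem 3.6), and we treat every $A$ when the noise has a single unknown level (Corollary 3.8).

| Method | Assumptions | Order of the horizon | Reference |
|---|---|---|---|
| RK | any noise | $\lVert Ex_{\rm LS}-\epsilon\rVert/\sigma_{\min}(\tilde A)$ | [1] |
| Algorithm 1 | any noise, $\beta<1/2$ | $h/(1-2\beta)$, see (1.4) | Theorem 3.1 |
| Algorithm 1 | unknown variances, $\beta<1/2$ | $h_*=\sigma\sqrt n/s+\sigma^2\sqrt{mn}/s^2$ | Corollary 3.4 |
| any | known variances, $\beta=1/5$ | at least $\min\{1,h_*\}$ | Theorem 3.9(I) |
| any | unknown variances, $\beta>1/2$ | at least a constant | Theorem 3.9(II) |

*Table 1. Distance to $x_{\rm LS}$ from one noisy copy of the system, when $\|x_{\rm LS}\|\le1/2$. The last three rows assume independent noise entries.*

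### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest nonzero singular value, and $e_j$ for the coordinate vectors. The letters $c,C$ denote positive absolute constants unless stated otherwise, and $c_\beta,C_\beta$ depend only on $\beta$. Put $N=n+1$ and
$$M=[A,\ b],\qquad\Delta=[E,\ \epsilon],\qquad\tilde M=M+\Delta,\qquad S=\tilde M^\top\tilde M,\qquad\Pi=AA^\dagger.$$
Let $P$ be the orthogonal projector onto $\ker M$. The column noise levels are $d_j=\|\Delta e_j\|^2$. We write $D={\rm diag}(d_1,\dots,d_N)$ and $d_{\max}=\max_jd_j$. For a number $0<s\le\sigma_{\min}(A)$, define
$$\alpha=\|\Pi\Delta\|,\qquad\zeta=\|\Delta^\top\Delta-D\|,\qquad\delta=\alpha^2+\zeta,\qquad h=\frac\alpha s+\frac\zeta{s^2}.\tag{1.4}$$

We call (1.1) *$\beta$-redundant* if all column leverages of $A$ are at most $\beta$ and $\|x_{\rm LS}\|\le1/2$. The second condition is a normalization: given a bound on $\|x_{\rm LS}\|$, divide $\tilde b$ by twice that bound. In the upper bounds we fix $\beta\in[1/5,1/2)$ and set
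$$q=\frac\beta{1-\beta}\in[1/4,1),\qquad\gamma=\frac{1-q}{16}\ge\frac{1-2\beta}{16}.$$

### 1.3. Brief literature review

Needell [4] identified the horizon for noise in $b$. Extended Kaczmarz [5] and tail averaging [6] converge to the least squares solution of the system they are given. For (1.2), that is the biased vector $\tilde A^\dagger\tilde b$. The doubly-noisy analysis of [1] was refined in [2] and extended to other variants in [7], and a horizon remains in both. Zhang, Zeng and Zhang [8] remove it by averaging a growing number of independent copies of the whole system.

If the noise covariance is known, it can be subtracted inside a stochastic gradient step [12, 13], and our update has this form. If it is known up to a scalar and $A$ has full column rank, total least squares is consistent under standard conditions [9] and has an online version [10]. Our Lemma 3.2 is a second-moment estimate of the kind used for streaming PCA [11]. Principal component regression handles low-rank $A$ [14], but it remains biased for fixed $n$ (see Section 4).

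Separating a diagonal matrix from a low-rank one is the problem of factor analysis. The lower estimate in our Lemma 2.3 is the classical multiple-correlation bound studied by Guttman [15]. Saunderson et al. [16] proved that a semidefinite program separates the two exactly when the leverages are below $1/2$. Versions that tolerate sampling error [17, 18, 19] require smaller leverages and use spectral decompositions of an $n\times n$ matrix. The rate $h_*$ is the one that Cai and Zhang [20] found for singular subspaces, and Theorem 3.9(I) adapts their lower-bound argument.

To our knowledge, three things here are new: turning Guttman's bound into a stable bisection that works up to leverage $1/2$ without a spectral gap, running that bisection by row actions in linear memory, and the resulting optimal recovery of $x_{\rm LS}$.

## 2. Perturbation Analysis

We begin with the known bound.

**Theorem 2.1** ([1, Theorem 3.1]). *Let $\tilde R=\|\tilde A\|_F^2/\sigma_{\min}^2(\tilde A)$. If $x_0-x_{\rm LS}\in{\rm range}(\tilde A^\top)$, the iterates (1.3) satisfy*
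$$\mathbb E\|x_k-x_{\rm LS}\|^2\le\Big(1-\frac1{\tilde R}\Big)^k\|x_0-x_{\rm LS}\|^2+\frac{\|Ex_{\rm LS}-\epsilon\|^2}{\sigma_{\min}^2(\tilde A)}.$$

If the noise raises the rank, then $\sigma_{\min}(\tilde A)\le\|E\|$. The last term is then at least $\|Ex_{\rm LS}-\epsilon\|^2/\|E\|^2$, which does not change when the noise is scaled down.

We work instead with $\ker M$. This space is the orthogonal sum of $\ker A\times\{0\}$ and the line through $(x_{\rm LS},-1)$. Hence
$$P(-e_N)=\frac{(x_{\rm LS},-1)}{1+\|x_{\rm LS}\|^2}.\tag{2.1}$$
Put $M_1=M+\Pi\Delta$. Since $b\in{\rm range}(A)$, the two summands in $\tilde M=M_1+(I-\Pi)\Delta$ have orthogonal ranges. Therefore
$$S=M_1^\top M_1+D+W,\qquad W=\Delta^\top\Delta-D-\Delta^\top\Pi\Delta,\qquad\|W\|\le\delta.\tag{2.2}$$

The first lemma shows that $P$ can be recovered once $D$ is approximately removed.

**Lemma 2.2.** *Let $K=M_1^\top M_1+Y$, where $Y$ is symmetric and $\|Y\|\le\theta\le s^2/16$. Suppose that $\alpha\le s/4$. Then the spectrum of $K$ lies in $[-\theta,\theta]\cup[s^2/2,\infty)$. The spectral projector $\hat P$ for the first interval satisfies*
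$$\|\hat P-P\|\le\alpha/s+3\theta/s^2.$$

*Proof.* Let $r={\rm rank}(A)={\rm rank}(M)$. Since $MM^\top\succeq AA^\top$, we have $\sigma_{\min}(M)\ge s$. The range of $M_1$ lies in ${\rm range}(A)$, and $\|M_1-M\|=\alpha$. So $M_1$ has rank $r$ and $\sigma_{\min}(M_1)\ge3s/4$. Weyl's inequality gives the claim about the spectrum, and it gives ${\rm rank}(\hat P)=N-r={\rm rank}(P)$.

Let $v$ be a unit vector in the range of $\hat P$. Then $\|M_1^\top M_1v\|\le\|Kv\|+\theta\le2\theta$, so $\|M_1v\|\le3\theta/s$. It follows that
$$\|(I-P)v\|\le\|Mv\|/s\le\alpha/s+3\theta/s^2.$$
Orthogonal projectors of equal rank satisfy $\|\hat P-P\|=\|(I-P)\hat P\|$, which completes the proof. ∎

The second lemma is the basis of the method. If every $d_j$ is known to within $w$, then the diagonal of one inverse matrix determines every $d_j$ to within roughly $qw$. This is an improvement precisely when $\beta<1/2$.

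**Lemma 2.3.** *Let (1.1) be $\beta$-redundant. Let $\hat D={\rm diag}(\hat d_j)$ and $w>0$ satisfy $0\le d_j-\hat d_j\le w$ for all $j$, and suppose that $\delta\le\gamma w$. Then $K=S-\hat D+2\gamma wI$ satisfies $K\succeq\gamma wI$, and for every $j$,*
$$d_j-\hat d_j+\gamma w\ \le\ \frac1{(K^{-1})_{jj}}\ \le\ d_j-\hat d_j+(q+6\gamma)w.$$

*Proof.* By (2.2), $K\succeq D-\hat D+\gamma wI$. For positive definite $K$ we have $1/(K^{-1})_{jj}=\min\{v^\top Kv:v_j=1\}$. This proves the lower estimate.

For the upper estimate, we choose $v\in\ker M$ with $v_j=1$ and $\|v\|^2\le1+q$. If $j\le n$, take
$$v=\frac{((I-A^\dagger A)e_j,\ 0)}{1-(A^\dagger A)_{jj}},\qquad\text{so that}\quad\|v\|^2\le\frac1{1-\beta}=1+q.$$
If $j=N$, take $v=(-x_{\rm LS},1)$, so that $\|v\|^2\le5/4\le1+q$. In both cases $v^\top Sv=\|\Delta v\|^2\le v^\top Dv+\zeta\|v\|^2$. Therefore
$$v^\top Kv\le v^\top(D-\hat D)v+3\gamma w\|v\|^2\le d_j-\hat d_j+qw+6\gamma w.\qquad∎$$

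## 3. Main Results

Lemmas 2.2 and 2.3 involve a spectral projector and an inverse, and a row-action method can store neither. We now show that one iteration supplies what is needed from both.

Scale the system, together with $s$, so that $\|\tilde M\|_F=1$. Draw rows of $\tilde M$ independently with probability equal to their squared norm, and let $u_1,u_2,\dots$ be these rows normalized to unit length. Then $\mathbb E\,u_ku_k^\top=S\preceq I$. For a diagonal matrix $\Lambda$, put
$$B_k=I-\eta\,(u_ku_k^\top-\Lambda).\tag{3.1}$$
Applying $B_k$ is a relaxed Kaczmarz step for $\tilde Mz=0$ with a diagonal correction. It costs $O(n)$ operations.

To *tune* (3.1) to a time $\tau$ and an accuracy $\omega$ means to set
$$\lambda=\max\{0,\max_j\Lambda_{jj}\},\qquad T=\lceil\tau(1+\lambda\tau)/\omega\rceil,\qquad\eta=\tau/T.$$
This ensures $\eta(1+\lambda\tau)\le\omega$. For $z\in\mathbb R^N$ we write $x(z)=-(e_1^\top z,\dots,e_n^\top z)/e_N^\top z$.

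**Algorithm 1** (inputs: $\beta$, $s$ and a tolerance $\rho$).

*Calibration to resolution $w_*=\rho s^2$.* Let $w_\ell=2(1-\gamma)^\ell$, $J=\min\{\ell:w_\ell\le w_*\}$ and $p=\lceil18\gamma^{-2}\log(40NJ)\rceil$. Start from $\hat D=0$. For $\ell=0,\dots,J-1$, put $w=w_\ell$ and do the following.

1. Set $\Lambda=\hat D-2\gamma wI$. Tune to $\tau=1/(\gamma^2w)$ and $\omega=\gamma^4/20$.
2. Make $p$ independent runs of
$$z_0=0,\qquad z_k=B_kz_{k-1}+\sqrt{2\eta}\,g_k\quad(1\le k\le T),\tag{3.2}$$
where the $g_k$ are independent standard Gaussian vectors. For each $j$, accumulate the average $\bar c_j$ of $\cos(\sqrt w\,e_j^\top z_T)$ over the runs.
3. Increase $\hat d_j$ by $\gamma w$ for each $j$ with $\bar c_j>e^{-(1+5\gamma)/2}$.

*Solution.* Set $\Lambda=\hat D$ and $L=\log(1/\rho)$. Tune to $\tau=2L/s^2$ and $\omega=\rho^2$. Run $z_k=B_kz_{k-1}$ from $z_0=-e_N$ for $2T$ steps. Return $\hat x=x(2z_T-z_{2T})$.

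Apart from the row sampler, which RK also needs, the algorithm stores $O(n)$ numbers. No input describes the noise. The iteration count is stated in terms of the scale-invariant quantities $\hat R=\|\tilde M\|_F^2/s^2$ and $\nu=d_{\max}/s^2$.

**Theorem 3.1.** *Let (1.1) be $\beta$-redundant with $\sigma_{\min}(A)\ge s$, and let $E$ and $\epsilon$ be arbitrary. Let $0<\rho\le1/3$, and suppose that $(\rho+h/\gamma)\log^2(1/\rho)\le1/250$. Then, with probability at least $9/10$, Algorithm 1 returns $\hat x$ with*
$$\|\hat x-x_{\rm LS}\|\le90\Big(\rho+\frac h\gamma\Big)$$
*after at most $C_\beta\,\hat R\,(1+\nu)\,\rho^{-2}\log^2(N\hat R/\rho)$ iterations.*

The proof has two ingredients. The first says that the iteration stays near its mean.

**Lemma 3.2.** *Let $\lambda,\theta\ge0$ and $0<\eta\le1/2$. Suppose that $\Lambda\preceq\lambda I$ and that $K=S-\Lambda$ satisfies $-\theta I\preceq K\preceq2I$. Then, for every unit vector $y$,*
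$$\mathbb E\|B_k\cdots B_1y-(I-\eta K)^ky\|^2\le\eta(1+\lambda\eta k)\exp(4\theta\eta k+\lambda\eta^2k).$$

*Proof.* Let $\bar B=I-\eta K=\mathbb EB_k$. We have $\mathbb E(B_k-\bar B)^2=\eta^2(S-S^2)\preceq\eta^2S$ and $S\preceq K+\lambda I$. So
$$\mathbb EB_k^2\preceq(I-\eta K)^2+\eta^2K+\lambda\eta^2I.\tag{3.3}$$
The function $(1-\eta\mu)^2+\eta^2\mu$ is at most $1-\eta\mu/2$ for $\mu\in[0,2]$, and at most $(1+\eta\theta)^2$ for $\mu\in[-\theta,0]$. Hence $\mathbb EB_k^2\preceq e^{2\eta\theta+\lambda\eta^2}I$.

Put $y_k=\bar B^ky$ and $r_k=B_k\cdots B_1y-y_k$. Then
$$r_{k+1}=B_{k+1}r_k+(B_{k+1}-\bar B)y_k.$$
The vector $r_k$ has mean zero and is independent of $B_{k+1}$, so the cross term vanishes in expectation. This gives
$$\mathbb E\|r_{k+1}\|^2\le e^{2\eta\theta+\lambda\eta^2}\,\mathbb E\|r_k\|^2+\eta^2y_k^\top Sy_k.$$
Every eigenvalue $\mu$ of $K$ satisfies $\sum_{i<k}\mu(1-\eta\mu)^{2i}\le1/\eta$. Therefore $\sum_{i<k}y_i^\top Sy_i\le1/\eta+\lambda ke^{2\theta\eta k}$. Unrolling the recursion from $r_0=0$ gives the claim. ∎

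The second ingredient is the accuracy of the calibration. It does not involve the singular values of $A$. We prove it in Section 3.1.

**Theorem 3.3.** *Let (1.1) be $\beta$-redundant, and let $0<w_*\le1$. With probability at least $19/20$, calibration to resolution $w_*$ gives*
$$-\delta/\gamma\le d_j-\hat d_j\le\max\{w_*,\delta/\gamma\}\quad\text{for all }j,$$
*and uses at most $C_\beta\,p\,w_*^{-1}\big(1+(d_{\max}+\delta)/w_*\big)$ iterations.*

*Proof of Theorem 3.1.* Put $\xi=\rho+h/\gamma$. Since $L\ge1$, we have $\xi\le\xi L^2\le1/250$. In particular $\alpha\le s/4$ and $\delta\le hs^2$. Also $1\ge\|M_1\|\ge3s/4$, so $w_*=\rho s^2\le1$. Condition on the event of Theorem 3.3.

By (2.2), $K=S-\hat D$ equals $M_1^\top M_1+Y$ with
$$\|Y\|\le\rho s^2+\delta/\gamma+\delta\le\theta:=2\xi s^2.$$
Moreover $K\preceq I$, because $\hat D\succeq0$. Lemma 2.2 gives $\|\hat P-P\|\le7\xi$.

The mean of $\hat z=2z_T-z_{2T}$ is $f(K)z_0$, where
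$$f(\mu)=1-\big(1-(1-\eta\mu)^T\big)^2.$$
Note that $\tau\theta=4L\xi\le1/8$. For $|\mu|\le\theta$,
$$|f(\mu)-1|\le(e^{\tau\theta}-1)^2\le4\tau^2\theta^2=64L^2\xi^2\le\xi.$$
For $s^2/2\le\mu\le1$, we have $0\le f(\mu)\le2e^{-\tau s^2/2}=2\rho$. Thus $\|f(K)-\hat P\|\le2\xi$.

By Lemma 3.2, each of $z_T$ and $z_{2T}$ has mean squared deviation at most $2\rho^2e^{1+2\rho^2}\le7\rho^2$. So $\mathbb E\|\hat z-f(K)z_0\|^2\le63\rho^2$. By Markov's inequality, $\|\hat z-f(K)z_0\|\le36\rho$ with probability at least $19/20$. On that event,
$$\|\hat z-Pz_0\|\le45\xi\le1/5.$$

By (2.1), it follows that $|e_N^\top\hat z|\ge3/5$. Also $[I,\ x_{\rm LS}]Pz_0=0$. Hence
$$\|\hat x-x_{\rm LS}\|=\frac{\|[I,\ x_{\rm LS}](\hat z-Pz_0)\|}{|e_N^\top\hat z|}\le\frac{\sqrt5/2}{3/5}\cdot45\xi\le90\xi.$$

It remains to count iterations. Since $\max_j\hat d_j\le d_{\max}+\delta/\gamma\le d_{\max}+s^2$, the solution phase takes at most $C\hat R(1+\nu)L^2/\rho^2$ iterations. Calibration takes at most $C_\beta\,p\,\hat R(1+\nu)/\rho^2$, and $p\le C_\beta\log(N\hat R/\rho)$. ∎

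For any noise with $\|\Delta\|\le s$ we have $h\le2\|\Delta\|/s$. So the new horizon tends to zero with the noise, whether or not the rank changes. For independent noise and $m\gg n$ it is much smaller than this. Call $X$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{tX}\le e^{\sigma^2t^2/2}$ for all $t$, and put
$$h_*=\frac{\sigma\sqrt n}{s}+\frac{\sigma^2\sqrt{mn}}{s^2},$$
with $\sigma$ and $s$ in the original units.

**Corollary 3.4** (Independent noise). *Let (1.1) be $\beta$-redundant with $\sigma_{\min}(A)\ge s$. Let the entries of $E$ and $\epsilon$ be independent and $\sigma$-sub-Gaussian, with laws that are otherwise arbitrary. If $h_*\le c_\beta$, then with probability at least $9/10-e^{-n}$, Algorithm 1 with $\rho=h_*$ gives*
$$\|\hat x-x_{\rm LS}\|\le\frac{Ch_*}{1-2\beta}$$
*after at most $C_\beta\big(m+\|A\|_F^2/(n\sigma^2)\big)\log^2(N\hat R/\rho)$ iterations.*

*Proof.* Fix unit vectors $y\in{\rm range}(A)$ and $v\in\mathbb R^N$. Then $y^\top\Delta v$ is $\sigma$-sub-Gaussian, and $\|\Delta v\|^2$ is a sum of squares of $m$ independent $\sigma$-sub-Gaussian variables. Apply the sub-Gaussian tail bound and Bernstein's inequality on $1/4$-nets of the two spheres, each of size at most $9^N$ [22, Sections 2.8 and 4.4]. Apply Bernstein's inequality also to $\|\Delta\|_F^2$. With probability at least $1-e^{-n}$,
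$$\alpha\le C\sigma\sqrt n,\qquad\|\Delta^\top\Delta-\mathbb E\Delta^\top\Delta\|\le C\sigma^2(\sqrt{mn}+n),\qquad\|\Delta\|_F^2\le C\sigma^2mn.$$
The matrix $\mathbb E\Delta^\top\Delta$ is diagonal, so $\zeta$ is at most twice the middle norm. Since $\sigma^2n\le s^2$, we get $h\le Ch_*$ and $1+\nu\le C(1+m\sigma^2/s^2)$. The hypothesis of Theorem 3.1 therefore holds if $c_\beta$ is small.

Finally, $h_*^2\ge(n\sigma^2/s^2)(1+m\sigma^2/s^2)$. So $\hat R(1+\nu)/\rho^2\le C\|\tilde M\|_F^2/(n\sigma^2)$, which gives the count. ∎

**Remark 3.5.** Every tolerance between $\exp(-c_\beta/\sqrt{h_*})$ and $h_*$ gives the same accuracy, so $\sigma$ need not be known. If $\sigma$ is at least a fixed fraction of the root mean square entry of $A$, the count amounts to $O_\beta(\log^2(N\hat R/\rho))$ passes over the rows.

The next result needs no lower bound on the singular values. In its place it uses an upper bound on $\delta$.

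**Theorem 3.6** (Arbitrary spectrum). *Let (1.1) be $\beta$-redundant with $\|\tilde M\|_F=1$, and let $w>0$ satisfy $\delta/\gamma\le w\le1/2$. Calibrate to resolution $w$. Set $\Lambda=\hat D-2wI$, tune to $\tau=1/(100w)$ and $\omega=10^{-4}$, and run $z_k=B_kz_{k-1}$ from $z_0=-e_N$. Let $\hat z=T^{-1}\sum_{k<T}z_k$ and $\hat x=x(\hat z)$. Then, with probability at least $9/10$,*
$$\|\hat x\|\le5\qquad\text{and}\qquad\|A\hat x-b\|^2\le Cw.$$

*Proof.* Condition on the event of Theorem 3.3. Then $K=S-\Lambda=M_1^\top M_1+Y$ with $0\preceq Y\preceq4wI$, and $K\preceq2I$. By (3.3),
$$\mathbb E\|z_{k+1}\|^2\le(1+\lambda\eta^2)\,\mathbb E\|z_k\|^2-\tfrac\eta2\,\mathbb E\,z_k^\top Kz_k.$$
Thus $\mathbb E\|z_k\|^2\le e^\omega\le2$ for $k\le T$. Summing over $k$ and using convexity gives $\mathbb E\,\hat z^\top K\hat z\le4/\tau$. So $\|M_1\hat z\|^2\le10^4w$ with probability at least $24/25$.

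Write $\mathbb E\hat z=Qz_0$, where $Q=T^{-1}\sum_{k<T}(I-\eta K)^k$. Then $0\preceq I-Q\preceq I$ and $I-Q\preceq\tau K$. We also have
$$(Pz_0)^\top K(Pz_0)\le\alpha^2+4w\le5w,\qquad\|(I-P)z_0\|^2\le1/5.$$
The triangle inequality for the seminorm of $I-Q$ gives $z_0^\top(I-Q)z_0\le(20^{-1/2}+5^{-1/2})^2=9/20$. Hence $|e_N^\top Qz_0|\ge11/20$.

By Lemma 3.2 and Markov's inequality, $\|\hat z-Qz_0\|\le1/4$ with probability at least $1-32\omega\ge99/100$. On that event $|e_N^\top\hat z|\ge1/4$ and $\|\hat z\|\le5/4$. Therefore $\|\hat x\|\le5$, and
$$\|A\hat x-b\|=\frac{\|M\hat z\|}{|e_N^\top\hat z|}\le4\|M_1\hat z\|+5\alpha\le C\sqrt w.\qquad∎$$

For the noise of Corollary 3.4 and $m\ge n$, one has $\delta\le C\sigma^2\sqrt{mn}$ in the original units. Choosing $w$ of this order makes the mean squared error on the *noiseless* equations $O_\beta(\sigma^2\sqrt{n/m})$.

**Remark 3.7.** Theorem 3.6 also covers ill-conditioned matrices of full rank. Let $A'$ retain the singular values of $A$ above a level $\chi$, and move $X=(A-A')[I,\ x_{\rm LS}]$ into the noise. Then $\|X\|\le2\chi$, the quantity $\alpha$ does not increase, and $\Delta^\top\Delta$ changes by at most $2\alpha\|X\|+\|X\|^2$. So $\delta$ becomes at most $C(\delta+\chi^2)$, the residual norm changes by at most $6\chi$, and only the leverages of $A'$ need to be below $1/2$.

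If all columns share one noise level, neither calibration nor redundancy is needed. For full-rank $A$, the resulting iteration is essentially the online total least squares rule of [10].

**Corollary 3.8** (One unknown noise level). *Let (1.1) be any consistent system with $\sigma_{\min}(A)\ge s$. Define $h_0$ as in (1.4), with $D$ replaced by the multiple $dI$ closest to $\Delta^\top\Delta$. Run only the solution phase, with $\Lambda=0$ and with $\lambda=1/N+s^2$ in the tuning. If $\rho+h_0L\le c$, then*
$$\|x(z_T)-x_{\rm LS}\|\le C(\rho+h_0L)$$
*with probability at least $9/10$. Here $c$ and $C$ depend only on $\|x_{\rm LS}\|$.*

*Proof.* Identity (2.2) holds with $dI$ in place of $D$ and with $\|W\|\le\theta:=h_0s^2$. Taking traces gives $0\le d\le\lambda$. Put $\eta'=\eta/(1-\eta d)\in[\eta,2\eta]$. Then
$$I-\eta uu^\top=(1-\eta d)\big(I-\eta'(uu^\top-dI)\big).$$
Scalar factors do not affect $x(z_T)$. We may therefore analyze the iteration with $\Lambda=dI$ and step $\eta'$, for which $K=M_1^\top M_1+W$.

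The function $(1-\eta'\mu)^T$ is within $8h_0L$ of $1$ on $[-\theta,\theta]$, and it lies in $[0,\rho]$ on $[s^2/2,1]$. By Lemmas 2.2 and 3.2 and Markov's inequality, the iterate is within $C(\rho+h_0L)$ of $Pz_0$ with probability at least $9/10$. We conclude from (2.1), as in Theorem 3.1. ∎

**Multiplicative Noise.** Theorem 3.1 makes no distributional assumption. It therefore applies to the model $\tilde A=(I_m+F_1)A(I_n+F_2)$ of [1], with $E=F_1A+AF_2+F_1AF_2$.

Corollary 3.4 covers entrywise noise $\tilde A_{ij}=A_{ij}(1+X_{ij})$, where the $X_{ij}$ are independent, centered and bounded by $t$. The entries of $E$ are then sub-Gaussian with $\sigma=t\max_{ij}|A_{ij}|$. Their variances depend on the unknown matrix, so they are in general neither known nor equal.

### 3.1. Using noise to measure the noise

Bergou et al. [1] suggested injecting noise to speed up RK. Here the injected noise serves as a probe. A stable linear relaxation driven by white noise has covariance close to the inverse of its matrix, a classical fact in Monte Carlo methods [21]. The variance of coordinate $j$ in (3.2) is thus close to $(K^{-1})_{jj}$, which is the quantity in Lemma 2.3. Each stage needs this variance only to a fixed relative accuracy.

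*Proof of Theorem 3.3.* Say that stage $\ell$ *starts correctly* if $d_j\in[\hat d_j,\hat d_j+w_\ell]$ for all $j$. These intervals are nested as $\ell$ grows, whatever decisions are made in step 3.

Suppose that stage $\ell<J$ starts correctly and that $w=w_\ell\ge\delta/\gamma$. We show that, conditionally on the past, stage $\ell+1$ starts correctly with probability at least $1-1/(20J)$. By Lemma 2.3 and $\hat D\succeq0$, the matrix $K=S-\Lambda$ satisfies $\gamma wI\preceq K\preceq2I$.

*Comparison with a Gaussian.* Let $\bar z_T$ be the result of (3.2) with the same $g_k$ and with every $B_k$ replaced by $\bar B=I-\eta K$. Then
$$e_j^\top(z_T-\bar z_T)=\sqrt{2\eta}\sum_{k=1}^T\big(B_{k+1}\cdots B_Te_j-\bar B^{T-k}e_j\big)^\top g_k.$$
The $B_k$ are i.i.d. and independent of the $g_k$. So Lemma 3.2 with $\theta=0$ gives
$$w\,\mathbb E\big(e_j^\top(z_T-\bar z_T)\big)^2\le2w\tau\,\omega e^\omega\le\gamma^2/9.$$
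The variable $e_j^\top\bar z_T$ is a centered Gaussian with variance $V_j=\varphi(K)_{jj}$, where
$$\varphi(\mu)=2\eta\sum_{k<T}(1-\eta\mu)^{2k}=\frac{1-(1-\eta\mu)^{2T}}{\mu(1-\eta\mu/2)}.$$
For $\mu\in[\gamma w,2]$ we have $1-e^{-2/\gamma}\le\mu\varphi(\mu)\le1/(1-\eta)$. Therefore
$$(1-\gamma)(K^{-1})_{jj}\le V_j\le(1+2\gamma)(K^{-1})_{jj}.\tag{3.4}$$

The cosine is $1$-Lipschitz, so $|\mathbb E\bar c_j-e^{-wV_j/2}|\le\gamma/3$. By Hoeffding's inequality, $|\bar c_j-\mathbb E\bar c_j|>\gamma/3$ has probability at most $2e^{-p\gamma^2/18}\le1/(20NJ)$. Hence, with probability at least $1-1/(20J)$,
$$|\bar c_j-e^{-wV_j/2}|\le2\gamma/3\quad\text{for all }j.\tag{3.5}$$

*The decision.* The function $e^{-t/2}$ has slope below $-2/9$ on $[1,3/2]$, and $8\gamma\le1/2$. So, under (3.5), $\hat d_j$ is increased if $wV_j\le1+2\gamma$, and it is not increased if $wV_j\ge1+8\gamma$. There are three cases.

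- Suppose $d_j-\hat d_j>(1-\gamma)w$. Lemma 2.3 and (3.4) give $wV_j\le1+2\gamma$, so $\hat d_j$ is increased.
- Suppose $d_j-\hat d_j<\gamma w$. Then $1/(K^{-1})_{jj}\le(q+7\gamma)w=(1-9\gamma)w$. So $wV_j\ge(1-\gamma)/(1-9\gamma)\ge1+8\gamma$, and $\hat d_j$ is not increased.
- Otherwise, either decision keeps $d_j$ in the new interval.

In every case the new value of $d_j-\hat d_j$ lies in $[0,(1-\gamma)w]$, as required.

*All stages.* By (2.2), $0\le d_j\le1+\delta$. If $\delta>2\gamma$, then $d_j$ and the final $\hat d_j\le2$ both lie in $[0,\delta/\gamma]$, and the accuracy claim holds. Otherwise stage $0$ starts correctly. Let $\ell$ be the first index with $\ell=J$ or $w_\ell<\delta/\gamma$. With probability at least $19/20$, stage $\ell$ starts correctly.

If $\ell=J$, then $0\le d_j-\hat d_j\le w_*$. If $\ell<J$, nestedness puts $d_j$ and the final $\hat d_j$ in a common interval of length less than $\delta/\gamma$. This proves the accuracy claim.

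The $\hat d_j$ never decrease, so $\lambda\le d_{\max}+\delta/\gamma$ at every stage. Stage $\ell$ thus costs at most $C_\beta\,p\,w_\ell^{-1}(1+(d_{\max}+\delta)/w_\ell)$ iterations. Summing the geometric series and using $w_{J-1}>w_*$ gives the count. ∎

### 3.2. Lower bounds

An *estimator* is any function of $(\tilde A,\tilde b)$, possibly randomized, with no limit on time or memory.

**Theorem 3.9.**

(I) *Let $n\ge70$, $m\ge1$ and $s,\sigma>0$, and let the noise entries be i.i.d. $N(0,\sigma^2)$. For every estimator there is a $\frac15$-redundant system with $\sigma_{\min}(A)\ge s$ on which $\|\hat x-x_{\rm LS}\|\ge c\min\{1,h_*\}$ with probability at least $1/2$.*

(II) *Let $\beta>1/2$ and $n=4$. There is $c_\beta>0$ such that the following holds for all large $m$. For every estimator there are a $\beta$-redundant system with $\sigma_{\min}(A)\ge\sqrt m$, and independent centered Gaussian noise with variances at most $2$, for which $\|\hat x-x_{\rm LS}\|\ge c_\beta$ with probability at least $1/3$.*

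*Proof.* (I) Let $n'=\lfloor n/2\rfloor$. By the Varshamov–Gilbert lemma [23], there is a set $\Omega\subset\{\pm1\}^{n'}$ with $|\Omega|\ge e^{n'/8}$ and pairwise Hamming distances at least $n'/4$. For $\psi\in\Omega$ and $t\in(0,1]$, define the unit vector
$$v_\psi=\big(\sqrt{1-t^2}\,\mathbf 1,\ t\psi\big)/\sqrt{n'},$$
padded by a zero if $n$ is odd.

Draw $\psi$ uniformly from $\Omega$ and $a\sim N(0,(100s^2/m)I_m)$. Put $A=av_\psi^\top$ and $b=a/2$. The leverages are at most $1/n'$, and $x_{\rm LS}=v_\psi/2$. Distinct $\psi$ give solutions at least $t/2$ apart. The Chernoff bound for $\chi^2_m$ shows that $\sigma_{\min}(A)=\|a\|<s$ has probability at most $(e/100)^{m/2}\le1/6$.

Given $\psi$, the rows of $\tilde M$ are i.i.d. $N(0,\sigma^2I+\kappa y_\psi y_\psi^\top)$. Here $\kappa=125s^2/m$, and $y_\psi$ is the unit vector along $(v_\psi,1/2)$. The Kullback–Leibler divergence between two such samples is
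$$\frac{m\kappa^2\big(1-(y_\psi^\top y_{\psi'})^2\big)}{2\sigma^2(\sigma^2+\kappa)}\le\frac{2m\kappa^2t^2}{\sigma^2(\sigma^2+\kappa)}\le\frac{Cnt^2}{h_*^2}.$$
For $t=c\min\{1,h_*\}$ this is at most $n'/50$. By Fano's inequality, every test misidentifies $\psi$ with probability at least
$$1-\frac{n'/50+\log2}{n'/8}\ge\frac23.$$
So $\|\hat x-x_{\rm LS}\|\ge t/4$ with probability at least $2/3$. After discarding the event $\|a\|<s$, some fixed pair $(\psi,a)$ has the required property.

(II) Let $g,g'\in\mathbb R^m$ be independent standard Gaussian vectors. For a small $t>0$ and $\vartheta\in\{1,1+t\}$, put
$$y_\vartheta=(\vartheta,\vartheta^{-1},0,0),\qquad y'=(t,-t,1,1),\qquad A=gy_\vartheta^\top+g'y'^\top,\qquad b=g'/2.$$
As $t\to0$, the row space tends to the span of $(1,1,0,0)$ and $(0,0,1,1)$, whose leverages all equal $1/2$. Fix $t<0.4$ so small that the leverages are at most $\beta$ and $\sigma_{\min}([y_\vartheta,\ y'])\ge1.2$. Then $\sigma_{\min}(A)\ge\sqrt m$ with probability tending to one as $m\to\infty$.

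The solution is $x_\vartheta=\hat y/(2\|\hat y\|^2)$, where $\hat y$ is the component of $y'$ orthogonal to $y_\vartheta$. It does not depend on $m$, $g$ or $g'$. Since $\|\hat y\|^2\ge2$, its norm is at most $1/2$. The vector $x_1$ is parallel to $y'$, which is not orthogonal to $y_{1+t}$. Hence $x_1\ne x_{1+t}$.

Give the five columns of $\Delta$ the variances $2-\vartheta^2,\ 2-\vartheta^{-2},\ 1,\ 1,\ 1$. The off-diagonal entries of $y_\vartheta y_\vartheta^\top$ do not depend on $\vartheta$. So the rows of $\tilde M$ have the same Gaussian law for both values of $\vartheta$. For one of the two values, the estimator errs by at least $\|x_1-x_{1+t}\|/2$ with probability at least $1/2$. Discarding the event $\sigma_{\min}(A)<\sqrt m$ and fixing $(g,g')$ completes the proof. ∎

In part (II), $h_*\to0$ as $m\to\infty$. So Corollary 3.4 cannot be extended to any $\beta>1/2$, for any method. This is a statement about the whole class: individual matrices with larger leverages may still be recoverable. We do not settle the boundary case $\beta=1/2$.

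## 4. A Worked Example

This section is an exact calculation. We report no numerical experiments, and the constants in Algorithm 1 were chosen to keep the proofs short.

Let $n\ge6$ be even, $v=\mathbf 1/\sqrt n$ and $a\in\{\pm1\}^m$. Put $A=av^\top$ and $b=a/2$. Then $x_{\rm LS}=v/2$, $s=\sqrt m$, and every leverage equals $1/n$. Add independent Gaussian noise with variance $\sigma^2$ to $b$ and to the first half of the columns, and with variance $9\sigma^2$ to the second half. Let $\Sigma$ be the covariance of a row of $E$.

The mean of the RK iterates converges to $\tilde A^\dagger\tilde b$, as do the extended and tail-averaged methods. As $m\to\infty$,
$$\tilde A^\dagger\tilde b\ \longrightarrow\ \tfrac12(vv^\top+\Sigma)^{-1}v=\frac{\Sigma^{-1}v}{2(1+v^\top\Sigma^{-1}v)}.$$
On the second half of the coordinates, this limit is the correct value divided by $5+9\sigma^2$. The relative error therefore exceeds $4/(5\sqrt2)>0.56$ for every $\sigma>0$.

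Principal component regression with the correct rank is also inconsistent. Its limit is parallel to the top eigenvector of $vv^\top+\Sigma$, and $v$ is not an eigenvector of that matrix.

On the same data and for large $m$, Corollary 3.4 gives error $O(\sigma(1+\sigma)\sqrt{n/m})$.
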